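# Turning Principal Components into Minor Components: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverting a covariance matrix exchanges its principal and minor components. We ask whether this exchange can be carried out on data. Given $N$ cases from a zero-mean Gaussian in $D$ dimensions with unknown covariance $C$, the task is to generate $M$ cases from the Gaussian with covariance $C^{-1}$. When $D$, $M$ and $N$ grow in proportion, we prove that the task has a sharp threshold at

$$(N-D)^{1/3}=D^{1/3}+M^{1/3}.$$

If the limiting ratios put $N$ strictly above the threshold, an explicit procedure makes the Kullback–Leibler divergence of the entire generated dataset tend to zero, uniformly over all positive definite $C$. If they put $N$ strictly below it, the worst-case total variation error of every procedure tends to one. For example, slightly more than $9D$ cases suffice to generate $D$ cases, although learning the distribution takes order $D^2$. Above the threshold, one procedure converts data from probabilistic principal components analysis into data from probabilistic minor components analysis and back, without knowing anything about the components.

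## 1 Introduction

A Gaussian data cloud can be described by the directions in which it varies or by the constraints that it nearly satisfies. The first description leads to probabilistic principal components analysis (PPCA) [16], and the second to probabilistic minor components analysis (PMCA) [19]. Welling, Agakov and Williams [18] united the two in extreme components analysis (XCA), a family of models that is closed under inversion of the covariance. They also found that small samples treat the two ends of the spectrum differently, because minor variances are systematically underestimated.

How much of the symmetry between variation and constraint survives when the number of cases is comparable to the dimension? We give this question an operational form by asking how many cases from $\mathcal N[0,C^{-1}]$ can be manufactured out of $N$ cases from $\mathcal N[0,C]$. Whenever this can be done, every method for minor components becomes a method for principal components, and conversely. We find the exact answer for unrestricted $C$ in the proportional limit, apart from the boundary case.

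The closest earlier result is due to Brennan and Bresler [6]. They showed that a Wishart matrix is close in total variation to a rescaled inverse Wishart matrix when $N\gg D^3$, and used this to turn a sparse principal component into a sparse minor component. Bresler and Harbuzova [7] reduce the sparse single-spike covariance model to the spiked Wigner model. Generating data without learning the distribution is also the theme of sample amplification [2], where the input and output distributions are the same. Our procedure needs a number of cases linear in $D$, applies to every covariance, and attains the optimal constant.

The construction starts from an exact but signed solution, a strategy used for other reductions in [13]. Here that solution is a Bessel function of matrix argument [11]. We replace it by a log-concave density, adapting the large-matrix solution of Brézin and Gross [8], and bound the error by the residual in the Bessel equation. For the converse we show that a successful procedure below the threshold would produce a matrix whose spectral moments belong to no positive measure.

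## 2 From Variation to Constraint: $C$ vs. $C^{-1}$

The PPCA and PMCA models are specified by

$$C_{\mathbf{PCA}}=\sigma_0^2I_D+AA^T,\qquad C_{\mathbf{MCA}}^{-1}=\sigma_0^{-2}I_D+W^TW. \tag{1}$$

Inversion maps the first family onto the second, with $W=A^T$ and the reciprocal background variance. More generally, it maps an XCA model to the XCA model in which the principal and minor components have changed roles.

Let $X\in\mathbb R^{D\times N}$ have independent $\mathcal N[0,C]$ columns. An *inverter* is a randomized map from $X$ to a matrix $Y\in\mathbb R^{D\times M}$. It may depend on $D$, $M$ and $N$, but not on $C$. We compare the law of $Y$, averaged over the data and the randomization, with the law of $M$ independent $\mathcal N[0,C^{-1}]$ columns. Write $\mathrm{KL}(C)$ for the Kullback–Leibler divergence of the former from the latter, and $\mathrm{TV}(C)$ for their total variation distance. Both refer to the whole dataset, and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

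Learning an unrestricted Gaussian in total variation takes order $D^2$ cases [1]. An inverter with $N=O(D)$ therefore cannot make its estimation error negligible. It has to use that error as part of the randomness of its output.

## 3 Inverting a Dataset

### 3.1 A Generative Model for the Inverted Data

Let $S=XX^T$. We draw a *seed* $\Xi\in\mathbb R^{D\times M}$ independently of the data and output

$$Y=S^{-1/2}\,\Xi. \tag{2}$$

The density $q$ of the seed will be *invariant*, meaning unchanged by orthogonal transformations on either side.

The error of this inverter does not depend on $C$. Indeed, $S=C^{1/2}S_0C^{1/2}$ with $S_0$ a standard Wishart matrix, and $C^{1/2}S^{-1/2}=S_0^{-1/2}O$ for an orthogonal matrix $O$. Hence $C^{1/2}Y$ has the law of $S_0^{-1/2}\Xi$.

Let $\nabla$ be the $D\times M$ matrix of partial derivatives, so that $\nabla\nabla^T$ has entries $\sum_l\partial_{il}\partial_{jl}$. Define

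$$\mathcal Dq=q\,\Xi+N\nabla q+(\nabla\nabla^Tq)\,\Xi. \tag{3}$$

**Lemma 1** *Let $N\ge D+5$, and let $q$ be an invariant, compactly supported, twice continuously differentiable density. Then for every $C$,*

$$\mathrm{KL}(C)\le\frac{1}{2(N-D-1)}\,\mathbb E_q\|\mathcal Dq/q\|_F^2. \tag{4}$$

*Proof.* Take $C=I_D$ and put $a=N-D-1$. Let $\psi$ be the characteristic function of $\Xi$, and set $Z=S^{-1/2}T$ and $h(S,T)=\psi(Z)$. The density $p$ of $Y$ has characteristic function $\hat p(T)=\mathbb Eh$.

Left invariance gives $h(BSB^T,BT)=h(S,T)$ for invertible $B$. Differentiating at $B=I_D$ gives

$$2\nabla_Sh=-S^{-1}T(\nabla_Th)^T.$$

The density of $S$ is proportional to $(\det S)^{a/2}e^{-\mathbf{tr}(S)/2}$, so integration by parts gives

$$\mathbb E[(I_D-aS^{-1})h]=2\,\mathbb E\nabla_Sh.$$

There is no boundary term, since $h$ is bounded, the density vanishes on the boundary, and $\nabla_Sh=O(\|S^{-1}\|^{3/2})$ is integrable.

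Multiply on the right by $T$. The matrix $(\nabla_Th)^TT=\nabla\psi(Z)^TZ$ is symmetric by right invariance. Adding $\nabla\hat p=\mathbb E\,S^{-1/2}\nabla\psi(Z)$, we obtain

$$\nabla\hat p+T\hat p=\mathbb E\,S^{-1/2}\big[(I_D-ZZ^T)\nabla\psi(Z)+aZ\psi(Z)\big].$$

The bracket is $\mathrm i$ times the Fourier transform of $q\Xi+\nabla\nabla^T(q\Xi)+a\nabla q$. This expression equals $\mathcal Dq$, because $\nabla\nabla^T(q\Xi)=(D+1)\nabla q+(\nabla\nabla^Tq)\Xi$. Inverting the transform gives, with $\nabla p$ a weak derivative,

$$\nabla p/p+Y=\mathbb E\big[S^{-1/2}\,\mathcal Dq/q\;\big|\;Y\big].$$

The Gaussian logarithmic Sobolev inequality [10] states that $\mathrm{KL}\le\frac12\mathbb E\|\nabla p/p+Y\|_F^2$. Jensen's inequality and $\mathbb ES^{-1}=I_D/a$ complete the proof. ∎

The equation $\mathcal Dq=0$ is a form of the differential system for the matrix Bessel function [11, 15]. That function changes sign, so we look for a density that solves the equation approximately on its own typical set.

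### 3.2 An Approximate Solution

Put $m=\min(D,M)$, and let $y_1,\dots,y_m$ be the nonzero eigenvalues of $\Xi^T\Xi/N^2$. Write $\partial_i=\partial/\partial y_i$ and $u_i=-\frac2N\partial_i\log q$.

By invariance it suffices to evaluate eqn. 3 at a diagonal $\Xi$. Sign symmetry shows that $\mathcal Dq/q$ is then diagonal. Its entries are $N\sqrt{y_i}\,\rho_i$, where

$$\rho_i=1+y_iu_i^2-\frac{N+M-m+1}{N}u_i-\frac2Ny_i\partial_iu_i-\frac1N\sum_{j\ne i}\frac{y_iu_i-y_ju_j}{y_i-y_j}. \tag{5}$$

To check this, set the entry $\Xi_{ij}$, $j\ne i$, to $N\tau$. For $j\le m$, this changes $y_i$ by $\tau^2y_i/(y_i-y_j)$ and $y_j$ by $-\tau^2y_j/(y_i-y_j)$, to second order. For $j>m$, it changes $y_i$ by $\tau^2$. The remaining terms come from the diagonal entry.

With $\Delta_y$ denoting a unit point mass, define

$$\lambda=\frac{N+M-m}{N}\Delta_0+\frac1N\sum_{i=1}^m\Delta_{y_i},\qquad \mathcal Su(y)=\int\frac{u(y)-u(x)}{y-x}\,d\lambda(x).$$

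Suppose that $u_i=u(y_i)$ for a smooth function $u$, which may itself depend on $\lambda$. Then eqn. 5 becomes

$$\rho_i=P[u](y_i)-\frac{y_i}{N}\big(u'+2\partial_iu\big)(y_i),\qquad P[u]=1-\int u\,d\lambda+y\,(u^2-\mathcal Su). \tag{6}$$

Here $u'$ is the derivative in the argument, and $\partial_iu$ is the derivative through $\lambda$.

We solve $P[u]=0$ following [8]. For $b$ above the support of $\lambda$, write $t=\sqrt{b-y}$ and $r=\sqrt{b-x}$, and define

$$\Psi_b(\lambda)=\int r\,d\lambda(x)-\frac14\iint\log(t+r)\,d\lambda(x)\,d\lambda(y)-\frac b2,$$

$$\epsilon_b(\lambda)=1-\frac12\int\frac{d\lambda(x)}{r},\qquad e(y)=\frac12\int\frac{d\lambda(x)}{r(t+r)}.$$

The choice $\log q=N^2\Psi_b(\lambda)$ gives

$$u=\frac1t\Big(1-\frac12\int\frac{d\lambda(x)}{t+r}\Big)=e+\frac{\epsilon_b}{t}. \tag{7}$$

Symmetrizing the double integrals gives

$$\mathcal Se=e^2,\qquad \int e\,d\lambda=(1-\epsilon_b)^2,\qquad \partial_b\Psi_b=-\tfrac12\epsilon_b^2. \tag{8}$$

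For instance, $\mathcal Se$ is the double integral of $[2r_1(r_1+r_2)(t+r_1)(t+r_2)]^{-1}$, and $1/(r_1(r_1+r_2))$ symmetrizes to $1/(2r_1r_2)$. It follows that *$P[u]$ vanishes identically when $b$ is chosen so that $\epsilon_b(\lambda)=0$.*

### 3.3 The Spectrum of the Seed

The remaining terms of eqn. 6 have order $1/N$, provided that the spectrum stays away from $b$. This proviso is the origin of the threshold.

Let $D/N\to\delta>0$ and $M/N\to\beta>0$, and put $\alpha=1-\delta$. For the rest of this section assume

$$\alpha^{1/3}>\delta^{1/3}+\beta^{1/3}. \tag{9}$$

Free multiplicative convolution [17] suggests that the spectrum of the seed is governed by

$$g(z)=\frac{(z+\delta)(z+\beta)(\alpha-z)}{z}.$$

Let $\sum_{k\ge1}\mu_ky^{-k}$ be the solution of $g(z)=y$ that vanishes at infinity. The next two lemmas are proved in appendix A.

**Lemma 2** *The function $g$ has three finite critical values $0\le y_-<y_+<b_*$. Let $\nu$ have density $|\mathrm{Im}\,z|/(\pi y)$ on $(y_-,y_+)$, where $z$ is a non-real solution of $g(z)=y$. Then $\nu$ has mass $\min(\delta,\beta)$ and moments $\mu_k$. Put*

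$$\kappa=\alpha+\max(\delta,\beta),\qquad \lambda_*=\kappa\Delta_0+\nu.$$

*Then $\epsilon_{b_*}(\lambda_*)=0$. Moreover, with $b=b_*$, the function*

$$U(y)=\frac{|\delta-\beta|}{2}\log y+\int\log|y-x|\,d\nu(x)+t-\frac12\int\log(t+r)\,d\lambda_*(x)$$

*is constant on the support of $\nu$ and strictly smaller elsewhere in $(0,b_*)$.*

A residual $\rho_i$ of order $1/N$ only makes eqn. 4 bounded. To make it vanish we add a correction $w/N$ to $u$. The linearization of $P$ at $e$ is

$$\mathcal Lw=-\int w\,d\lambda+y\,(2ew-\mathcal Sw).$$

**Lemma 3** *For $\lambda=\lambda_*$ and $b=b_*$, the equation $\mathcal Lw=y\,e'$ has a real-analytic solution $w$ on $(-\infty,b_*)$.*

### 3.4 An Algorithm for Inversion

Fix constants $y_+<c_1<c_2<b_0<b_*$. Let $\chi$ be smooth, nonincreasing and log-concave, equal to one up to $c_1$ and positive exactly below $c_2$. Let $\phi'=-w/2$, and let $b(\lambda)$ be the smallest $b\ge b_0$ with $\epsilon_b(\lambda)\ge0$. Our seed density is

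$$q(\Xi)\propto\exp\Big(N^2\Psi_{b(\lambda)}(\lambda)+\sum_{i=1}^m\phi(y_i)\Big)\prod_{i=1}^m\chi(y_i)^4, \tag{10}$$

with $q=0$ if some $y_i\ge c_2$.

The algorithm has three steps: (1) draw $\Xi$ from eqn. 10, (2) compute $S=XX^T$, and (3) return $S^{-1/2}\Xi$. The first step does not involve the data. Appendix A.4 shows that $q$ is log-concave for large $N$, so general log-concave samplers [14] apply to it.

## 4 Properties of the Optimal Inverter

**Theorem 1** *Let $N\to\infty$, with $D/N\to\delta\in[0,1)$ and $M/N\to\beta\in[0,\infty)$. Suprema are over all positive definite $C$.*

- *If $\delta^{1/3}+\beta^{1/3}<(1-\delta)^{1/3}$, there are inverters with $\sup_C\mathrm{KL}(C)\to0$. For $\delta,\beta>0$, the algorithm of section 3.4 achieves this.*
- *If $\delta,\beta>0$ and $\delta^{1/3}+\beta^{1/3}>(1-\delta)^{1/3}$, every sequence of inverters has $\sup_C\mathrm{TV}(C)\to1$.*

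The proof is in appendix A. The second claim assumes nothing about the running time or the symmetry of the inverter.

The critical number of input cases is thus

$$N_*=D+\big(D^{1/3}+M^{1/3}\big)^3. \tag{11}$$

Table 1: Critical number of input cases as a function of the number of output cases.

| $M/D$ | $\to0$ | $1/8$ | $1$ | $8$ | $27$ | $1000$ |
|---|---|---|---|---|---|---|
| $N_*/D$ | $2$ | $4.375$ | $9$ | $28$ | $65$ | $1332$ |

The sample covariance is already invertible at $N=D$, but no positive fraction of the dataset can be inverted until $N/D$ exceeds 2. The loss also disappears slowly. For small $\delta$, the fraction of cases lost is about $3\delta^{1/3}$, and with 1332 cases per dimension it is still about a quarter.

## 5 Examples

**Exchanging PCA and MCA**

Suppose that a test or estimator succeeds with probability $p$ on $M\ge D$ cases from a PMCA model, with $M\to\infty$. Take $10M$ cases from the inverse PPCA model and append independent standard Gaussian coordinates until the dimension is $M$. Eqn. 9 holds with $\delta=\beta=1/10$. After inverting the data and deleting the added coordinates, the same method succeeds with probability $p-o(1)$.

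The argument also runs from PMCA to PPCA, and between mutually inverse XCA models. It permits any number of components and any structure on them. The inverter does not need to know their variances.

**Sparse Components**

Inversion fixes $I_D$ and, for a unit vector $\mathbf v$, sends

$$I_D+\theta\,\mathbf v\mathbf v^T\quad\text{to}\quad I_D-\frac{\theta}{1+\theta}\,\mathbf v\mathbf v^T.$$

Detecting a sparse principal component and detecting the reciprocal sparse minor component therefore reduce to each other. The reduction preserves $\mathbf v$ and loses at most a factor of ten in the number of cases once $M\ge D$. The inverse Wishart comparison of [6] requires the number of cases to be much larger than $D^3$.

## 6 Discussion

For unrestricted Gaussian data in the proportional limit, variation and constraint can be exchanged at the price given by eqn. 11, and at no lower price.

We have not treated equality in eqn. 9, and our proof gives no rate of convergence. The lower bound is a worst case over all covariances, including very ill-conditioned ones. It would be interesting to know how far the threshold falls when $C$ is known to be well conditioned, or to be an XCA covariance with a given fraction of retained components. One can also ask the same question for other transformations of the spectrum, such as $C\mapsto C^{1/2}$, where the reduction to $C=I_D$ is unavailable.

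## A Proof of Theorem 1

Sections A.1 to A.4 assume $\delta,\beta>0$ and eqn. 9. The letter $c$ denotes positive constants independent of $N$.

### A.1 Proof of Lemma 2

Put $s=\alpha-\delta-\beta$. Then $g'(z)=s-2z-\alpha\delta\beta/z^2$. On $z>0$ this is concave, with maximum

$$s-3(\alpha\delta\beta)^{1/3}. \tag{12}$$

By the factorization of $A^3-B^3-C^3-3ABC$, this has the sign of $\alpha^{1/3}-\delta^{1/3}-\beta^{1/3}$.

Under eqn. 9, therefore, $g$ on $z>0$ falls from $+\infty$ to a local minimum $y_+$, rises to a local maximum $b_*$, and falls to $-\infty$. On $z<0$ it is concave, with maximum $y_-\ge g(-\delta)=0$. No value is taken more than three times, counting multiplicity, so $y_-<y_+$. For real $y$, the cubic $g(z)=y$ has non-real roots exactly on $(y_-,y_+)\cup(b_*,\infty)$.

**The three roots.** For $\mathrm{Im}\,y>0$ the roots are distinct and non-real. They define holomorphic functions with sum $s$, continuous up to the real line. Label them by their behavior at infinity:

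$$z_1\sim\alpha\delta\beta/y,\qquad z_2=-t+O(1),\qquad z_3=t+O(1),$$

where $t=\sqrt{b_*-y}$ has positive real part. Only $z_2$ has positive imaginary part.

The Herglotz representation shows that $z_1$ is the Cauchy transform of a nonzero positive measure with density $-\mathrm{Im}\,z_1/\pi$. On $(b_*,\infty)$ the roots are distinct and $z_1$ is real for large $y$, so it is real throughout. It must therefore be non-real on $(y_-,y_+)$, and

$$z_1(y)=\int\frac{x\,d\nu(x)}{y-x}. \tag{13}$$

This identifies the moments of $\nu$. A simple real root with $g'>0$ moves into the upper half-plane together with $y$, so it is $z_2$. Continuity now gives the following arrangement.

| Range | Roots |
|---|---|
| $y<y_-$ | $z_2<z_1<0<z_3$ |
| $y_-<y<y_+$ | $z_2=\bar z_1$, and $z_3>0$ |
| $y_+<y<b_*$ | $z_1<z_2<z_3$ |
| $y>b_*$ | $z_2=\bar z_3$, and $z_1$ is real |

Letting $y\uparrow0$ gives $z_1(0)=-\min(\delta,\beta)$ and $z_3(0)=\alpha$. By eqn. 13, $\nu$ has the stated mass. Its density is $O(y^{-1/2})$, including when $y_-=0$.

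**A formula for $z_3$.** By reflection, $z_3$ is holomorphic in $t$ on $\mathrm{Re}\,t>0$. We claim that

$$z_3-t+\frac12\int\frac{x\,d\nu(x)}{r(t+r)}=\frac s2. \tag{14}$$

The left side is bounded and holomorphic. For imaginary $t$ we have $2\,\mathrm{Re}\,z_3=s-z_1$ and $\mathrm{Re}\,\frac1{r(t+r)}=\frac1{y-x}$, so its real part on the boundary is $s/2$. It is therefore constant, and it is real for $t>0$. This proves the claim.

Evaluate eqn. 14 at $y=0$, using $x=b_*-r^2$. The result is $\kappa/\sqrt{b_*}+\int d\nu/r=2$, which says that $\epsilon_{b_*}(\lambda_*)=0$.

Next substitute $y=x+r^2-t^2$ in the integral for $y\,e(y)$. Since $\lambda_*$ has mass $1+\beta$, eqn. 14 gives $y\,e(y)=\alpha-z_3$. Consequently

$$2yU'(y)=|\delta-\beta|+2\big(\min(\delta,\beta)+\mathrm{Re}\,z_1\big)-(\alpha-z_3)=\mathrm{Re}(z_1-z_2).$$

By the table, this is positive below the support, zero on it, and negative above it. ∎

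### A.2 Proof of Lemma 3

We regard all functions as functions of $t$, and write a dot for $d/dt$. On the support of $\lambda_*$, the variable $r$ lies in an interval $I=[r_0,\sqrt{b_*}]$ with $r_0>0$. Define

$$\omega(t)=e(t)-e(-t)=t\int\frac{d\lambda_*}{r(t^2-r^2)}.$$

Off $\pm I$, its only zero is a simple zero at the origin. Direct substitution gives

$$2ew-\mathcal Sw=\omega(t)w(t)-\int\frac{w(r)\,d\lambda_*}{t^2-r^2}. \tag{15}$$

The even function $-\dot\omega/(4t\omega)$ is holomorphic off $\pm I\cup\{0\}$ and vanishes at infinity. Cauchy's formula splits it as

$$-\frac{\dot\omega}{4t\omega}=-\frac1{4t^2}+v(t)+v(-t),$$

where $v$ is holomorphic off $-I$, real for $t>0$, and zero at infinity. Set $w_0=-1/(4t^2)+2v$.

By eqn. 15, the odd part of $2ew_0-\mathcal Sw_0$ is $-\dot\omega/(4t)$. This is also the odd part of $e'=-\dot e/(2t)$. Thus $2ew_0-\mathcal Sw_0-e'$ is even on the strip $|\mathrm{Re}\,t|<r_0$. It is holomorphic on $\mathrm{Re}\,t>-r_0$, apart from a pole of order at most two at zero, and it vanishes at infinity in the right half-plane. Extending it evenly and applying Liouville's theorem shows that it is a multiple of $t^{-2}$.

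Hence $\mathcal Lw_0-ye'$ is a real linear combination of $1$ and $t^{-2}$. Finally,

$$\mathcal L\,t^{-1}=-2,\qquad \mathcal L\,t^{-3}=-\frac{b_*}{t^2}\int\frac{d\lambda_*}{r^3}.$$

Adding suitable multiples of $t^{-1}$ and $t^{-3}$ to $w_0$ gives the solution. ∎

### A.3 Concentration of the Spectrum

Write $\Psi(\lambda)=\Psi_{b(\lambda)}(\lambda)$. For measures on $[0,c_2]$ with mass near $1+\beta$, the function $\epsilon_b$ increases strictly in $b$ and tends to one. Thus $b(\lambda)$ and $\Psi(\lambda)$ are bounded and weakly continuous. By eqn. 8,

$$\Psi(\lambda)=\Psi_{b_0}(\lambda)-\frac12\int_{b_0}^\infty\min\big(\epsilon_b(\lambda),0\big)^2\,db. \tag{16}$$

Let $\nu_N=\frac1N\sum_{i\le m}\Delta_{y_i}$. For a weak neighborhood $\mathcal U$ of $\nu$, let $\mathcal G$ be the event that $\nu_N\in\mathcal U$ and $\max_iy_i<c_1$. We show that, for large $N$,

$$\mathbb E_q\Big[\mathbf 1_{\mathcal G^c}\sum_j\chi(y_j)^{-4}\Big]\le e^{-cN}. \tag{17}$$

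We use the energy method of [4] and the one-eigenvalue argument of [3].

**The bulk.** Listed in random order, the eigenvalues have density proportional to

$$q\,\prod_iy_i^{(|D-M|-1)/2}\prod_{i<j}|y_i-y_j|. \tag{18}$$

For measures $\sigma$ on $[0,c_2]$ of mass $\min(\delta,\beta)$, define

$$J(\sigma)=\frac{|\delta-\beta|}2\int\log y\,d\sigma+\frac12\iint\log|y-x|\,d\sigma\,d\sigma+\Psi(\kappa\Delta_0+\sigma).$$

This functional is strictly concave where it is finite. Indeed, with $b=b_0$,

$$\tfrac12\log|y-x|-\tfrac14\log(t+r)=\tfrac14\log|y-x|+\tfrac14\log|t-r|,$$

and each kernel on the right is strictly negative definite on finite-energy signed measures of mass zero. The last term of eqn. 16 is concave because $\epsilon_b$ is affine in $\lambda$.

Since $b(\lambda_*)=b_*$ and $\partial_b\Psi_b=0$ there, the first variation of $J$ at $\nu$ is $U$. Lemma 2 therefore makes $\nu$ the unique maximizer.

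Use the right side of eqn. 10 for $q$ in eqn. 18. Jensen's inequality, applied with independent draws from the normalized measure $\nu$, bounds the normalizing constant below by $\exp(N^2(J(\nu)-o(1)))$. Here we use that $\nu$ has finite entropy and energy, and that $\chi=1$ on its support.

For an upper bound, replace the logarithms in the first two terms of $J$ by $\max(\log,-L)$. This gives continuous functionals $J_L$ decreasing to $J$. Even with all factors $\chi$ removed, eqn. 18 is at most

$$\exp\big(N^2(J_L(\nu_N)+o(1))\big)\prod_iy_i^{-1/2}.$$

By compactness, the supremum of $J_L$ outside $\mathcal U$ is below $J(\nu)$ for large $L$. Thus the event $\nu_N\notin\mathcal U$ contributes at most $e^{-cN^2}$ to eqn. 17.

**Outliers.** Condition on $y_2,\dots,y_m$, with their empirical measure in a sufficiently small neighborhood of $\nu$. The other configurations are covered by the bound just proved. Write the conditional density of $y_1$ as proportional to $\chi(y)^4e^{NU_N(y)}$.

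Fix $\eta>0$ and a closed interval $I_0$ inside $(y_-,y_+)$. For a small enough neighborhood, large $N$, and a suitable additive constant in $U_N$, we have:

- $U_N\le U+\eta$ on $[c_1,c_2]$, by truncating the logarithm;
- the average of $U_N$ over $I_0$ is at least $\max U-\eta$, because the average of $\log|y-x|$ over $y\in I_0$ is continuous in $x$.

In both statements the contribution of $\Psi$ is uniformly close to its limit, by eqn. 7. Jensen's inequality on $I_0$ bounds the conditional normalizer below. Since $\max_{[c_1,c_2]}U<\max U$, a small enough $\eta$ gives

$$\mathbb E\big[\chi(y_1)^{-4}\mathbf 1_{y_1\ge c_1}\;\big|\;y_2,\dots,y_m\big]\le e^{-cN}.$$

A union bound proves eqn. 17.

### A.4 The First Claim

For fixed $b\ge b_0$, the function $\Psi_b$ is smooth in $\Xi$ near the support of $q$. It is built from traces and determinants of analytic functions of $(bI_M-\Xi^T\Xi/N^2)^{1/2}$ and its Kronecker sum with itself.

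The function $b(\lambda)$ is Lipschitz in $\Xi$, and is locally constant unless $\epsilon_{b(\lambda)}=0$. Where $\epsilon_b=0$, eqn. 8 shows that $\partial_b\Psi_b$ and its first derivatives vanish. Hence $q$ is twice continuously differentiable, and its first two derivatives can be computed with $b$ held fixed.

Lemma 1 and eqn. 6 therefore apply, with

$$u=e+\frac{\epsilon_b}{t}+\frac wN-\frac{8\chi'}{N\chi}.$$

We have $t\ge\sqrt{b_0-c_2}$ and $\partial_iu=O(1/N)$. Since $\chi$ is monotone, it follows that $|\rho_i|=O(\max_j\chi(y_j)^{-2})$ wherever $q>0$.

On $\mathcal G$, with $\mathcal U$ small and $N$ large, we have $b(\lambda)>b_0$. Thus $\epsilon_b=0$, $P[e]=0$, and

$$N\rho_i=(\mathcal Lw-y\,e')(y_i)+O(1/N).$$

The function $\mathcal Lw-ye'$ depends continuously on $\lambda$, uniformly on $[0,c_2]$, and vanishes at $\lambda_*$. Given $\eta>0$, we can therefore choose $\mathcal U$ so that $|N\rho_i|\le\eta$ on $\mathcal G$ for large $N$. Eqns. 4 and 17 give

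$$\mathrm{KL}(C)\le\frac{N^2}{2(N-D-1)}\,\mathbb E\sum_iy_i\rho_i^2\le\frac{c_2\,m\,\eta^2}{2(N-D-1)}+o(1).$$

As $\eta$ is arbitrary, this proves the first claim for $\delta,\beta>0$.

If either limit is zero, choose slightly larger positive limits that still satisfy eqn. 9. Append independent standard Gaussian coordinates to the data, invert, and discard the extra coordinates and cases. This works because $(C\oplus I)^{-1}=C^{-1}\oplus I$, and discarding cannot increase the divergence.

**Log-concavity.** Put $t_i=\sqrt{b-y_i}$ and $k_{ij}=1/(8t_it_j(t_i+t_j)^2)$. By eqn. 7 and $\epsilon_b\ge0$, the Hessian of $N^2\Psi$ in the $y_i$ is the matrix $(k_{ij})$ minus a diagonal matrix whose entries are at least $\sum_jk_{ij}$. It is therefore negative semidefinite.

In the variables $\sqrt{y_i}$, the Hessian is consequently at most $-N\,\mathrm{diag}(e(y_i))\preceq-cNI_m$. The terms $\phi$ contribute $O(1)$, and the cutoff is log-concave. So for large $N$, $\log q$ is a concave function of the singular values that is invariant under permutations and sign changes. Every such function is concave in the matrix [12].

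### A.5 The Second Claim

We first construct statistics of the output that reveal the spectral moments of an arbitrary seed. We then show that the required moments are impossible, and finally pass from seeds to general inverters.

Let $L$ be the lower triangular Cholesky factor of a standard Wishart matrix with $N$ degrees of freedom. Its entries are independent, with $L_{jj}^2\sim\chi^2_{N-j+1}$ and standard Gaussians below the diagonal [15]. Write

$$R=L^T/\sqrt N=\Lambda+G,$$

where $\Lambda$ is diagonal and $G$ is strictly upper triangular. Let $G'$ be an independent copy of $G$, and let $\Gamma\in\mathbb R^{D\times M}$ have independent $\mathcal N[0,1/N]$ entries.

**Recovering the moments.** Define

$$f_k(Q)=\frac1N\mathbf{tr}\big((QQ^T)^k\big),\qquad F_k(\Lambda,Z)=\mathbb E_{G'}f_k\big((\Lambda+\mathrm iG')Z\big).$$

No complex conjugation is used, so $f_k$ is a holomorphic polynomial. For every fixed real $Q$,

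$$\mathbb E\big[F_k(\Lambda,R^{-1}Q)\;\big|\;\Lambda\big]=f_k(Q). \tag{19}$$

To see this, put $Z=R^{-1}Q$, so that $(\Lambda+\mathrm iG')Z=Q+(\mathrm iG'-G)Z$. Row $j$ of the last term depends only on rows $j,\dots,D$ of $G$ and $G'$. Given the later rows, it is a circularly symmetric complex Gaussian vector. Averaging a holomorphic polynomial over such a vector replaces the vector by zero. Doing so for $j=1,\dots,D$ in turn proves eqn. 19.

Let $\Lambda_\zeta$ be diagonal with entries $\sqrt{\zeta+(N-j+1)/N}$. Then $\|\Lambda-\Lambda_0\|\to0$ in every $L^p$. Every fixed moment of $\|G'\|$, $\|\Gamma\|$ and $\|R^{-1}\|$ is bounded for large $N$. For the last of these we use the estimate [9]

$$\Pr(\|R^{-1}\|>x)\le\Big(\frac{\mathrm eN}{(N-D+1)x}\Big)^{N-D+1}.$$

For $\|Q\|$ bounded, replacing $\Lambda$ by $\Lambda_0$ therefore changes $F_k(\Lambda,R^{-1}Q)$ by $o(1)$ in $L^1$.

The gradient of $F_k(\Lambda_0,R^{-1}Q)$ with respect to $R$ has Frobenius norm at most $N^{-1/2}$ times a polynomial in $\|R^{-1}\|$. Also, $R$ is an $N^{-1/2}$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincaré inequality bounds the variance by $O(N^{-2})$. Thus, for every fixed $K$,

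$$\sup_{\|Q\|\le K}\mathbb E\big|F_k(\Lambda_0,R^{-1}Q)-f_k(Q)\big|\to0. \tag{20}$$

The same inequality shows that the variance of $F_k(\Lambda_0,\Gamma)$ tends to zero.

**Their values on Gaussian data.** We claim that, whether or not eqn. 9 holds,

$$F_k(\Lambda_0,\Gamma)\to\mu_k\quad\text{in probability}. \tag{21}$$

If eqn. 9 holds, take $Q=\Xi/N$ with $\Xi$ drawn from eqn. 10. By A.3, $f_k(Q)\to\mu_k$ in probability. By A.4 and the invariance of $q$, the laws of $R^{-1}Q$ and $\Gamma$ are at total variation distance $o(1)$. Eqn. 20 then gives the claim.

In general, Lagrange inversion shows that $\mu_k$ is a homogeneous polynomial of degree $2k+1$ in $(\alpha,\delta,\beta)$. Apply the case just proved with $N+\lfloor\zeta N\rfloor$ input cases, for large real $\zeta$. After rescaling,

$$\mathbb EF_k(\Lambda_\zeta,\Gamma)\to\mu_k(\alpha+\zeta,\delta,\beta).$$

The left side is holomorphic and locally uniformly bounded on $\mathrm{Re}\,\zeta>-\alpha/2$. Vitali's theorem extends the convergence to $\zeta=0$, which proves eqn. 21.

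**The moments are impossible.** Now suppose that $\alpha^{1/3}<\delta^{1/3}+\beta^{1/3}$. Then expression 12 is negative, so $g$ is an analytic diffeomorphism from $(0,\infty)$ onto $\mathbb R$. Hence $\sum_k\mu_ky^{-k}$ continues analytically from $+\infty$ along the whole real line.

Suppose the $\mu_k$, $k\ge1$, were the moments of a compactly supported positive measure on $[0,\infty)$. The top of its support would be positive, since $\mu_1=\alpha\delta\beta>0$. By Pringsheim's theorem, the series would be singular there. So no such measure exists.

Put $K_1=1+\sqrt\delta+\sqrt\beta$. The measures of mass at most one on $[0,9K_1^2]$ form a compact set. Hence there are $k_0$ and $\eta>0$, independent of $N$, such that every $Q$ with $\|Q\|\le3K_1$ has $|f_k(Q)-\mu_k|>2\eta$ for some $k\le k_0$. Define

$$\mathcal E=\big\{Z:\ \|Z\|\le K_1\ \text{ and }\ |F_k(\Lambda_0,Z)-\mu_k|\le\eta\ \text{ for all }k\le k_0\big\}.$$

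Then

$$\Pr(\Gamma\in\mathcal E)\to1,\qquad \gamma_N:=\sup_Q\Pr(R^{-1}Q\in\mathcal E)\to0. \tag{22}$$

For $\|Q\|\le3K_1$, the second statement follows from eqn. 20. For larger $Q$, the event forces $\|R\|>3$, whose probability tends to zero.

**General inverters.** We finish with a Hunt–Stein averaging argument [5]. Write $C=BB^T$, where $B$ belongs to the group of lower triangular matrices with positive diagonal. The Cholesky factor $H=BL$ of $S$ is sufficient, so we may assume that the inverter is a Markov kernel from $H$ to $Y$.

Under the target law, $B^TY/\sqrt N$ is distributed as $\Gamma$. For the inverter, it equals $R^{-1}H^TY/N$. Let $\pi(H,L)$ be the probability, over the kernel alone, that this last matrix lies in $\mathcal E$. For each fixed $H$, eqn. 22 gives $\mathbb E_L\pi(H,L)\le\gamma_N$. The probability of the same event at the parameter $B$ is $\mathbb E_L\pi(BL,L)$.

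The triangular group is solvable and hence amenable. It therefore has compact sets $V_n$ of positive right Haar measure such that $|V_nL\setminus V_n|/|V_n|\to0$ for every $L$ [5]. For fixed $N$, right invariance gives

$$\frac1{|V_n|}\int_{V_n}\mathbb E_L\pi(BL,L)\,dB\le\gamma_N+\mathbb E_L\frac{|V_nL\setminus V_n|}{|V_n|}.$$

Letting $n\to\infty$ and using dominated convergence, we find $\inf_B\mathbb E_L\pi(BL,L)\le\gamma_N$. Therefore

$$\sup_C\mathrm{TV}(C)\ge\Pr(\Gamma\in\mathcal E)-\gamma_N\to1.\qquad∎$$
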